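# The Sample Complexity of Component-wise Goldstein Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Component-wise Goldstein stationarity lets every sample choose its own subgradients near the output point. Kornowski, Liu and Talwar introduced it as a mild relaxation of Goldstein stationarity, and achieved it privately in exponential time. We show that the relaxation changes the statistical rate. For Lipschitz nonconvex losses, we give a polynomial-time single-pass algorithm that finds an $(\alpha,\beta)$-component-wise stationary point from $\widetilde O(1/\alpha\beta^2)$ samples in any dimension, and from $\widetilde O(1/\alpha\beta^2+\sqrt d/\varepsilon\alpha\beta^2)$ samples under differential privacy. The first bound is optimal up to logarithms for single-pass algorithms with polynomially many queries, whereas the ordinary notion requires $\Omega(1/\alpha\beta^3)$ samples in the same model. If the radius bound $\alpha$ is imposed only on average over the samples, a multi-pass variant solves the private empirical problem with $\widetilde O(\sqrt d/\varepsilon\alpha^{1/2}\beta)$ samples. Under concentrated differential privacy, this is optimal in the dimension, accuracy and privacy parameters.

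## 1 Introduction

We study stochastic and empirical objectives

$$F(x):=\mathbb E_{\xi\sim\mathcal P}[f(x;\xi)],\qquad \widehat F^{\mathcal D}(x):=\frac1n\sum_{i=1}^n f(x;\xi_i),$$

where $\mathcal D=(\xi_1,\dots,\xi_n)$ is a dataset, and the components $f(\cdot\,;\xi):\mathbb R^d\to\mathbb R$ are Lipschitz but need not be smooth or convex.

Points with a small subgradient cannot be found efficiently in this setting (Zhang et al., 2020; Kornowski and Shamir, 2022). The standard goal is instead an $(\alpha,\beta)$-Goldstein stationary point, at which some convex combination of gradients of $F$ within distance $\alpha$ has norm at most $\beta$ (Goldstein, 1977). Cutkosky et al. (2023) find one from $O(1/\alpha\beta^3)$ stochastic gradients, and show that this is optimal. Kornowski (2026) proves the same lower bound for zero-respecting algorithms with exact gradients.

Under differential privacy (DP), Zhang, Tran and Cutkosky (2024) gave a single-pass algorithm, whose sample complexity Kornowski, Liu and Talwar (2024), henceforth KLT, reduced to

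$$\widetilde O\left(\frac{\sqrt d}{\alpha\beta^3}+\frac{d}{\varepsilon\alpha\beta^2}\right).\tag{1}$$

In their Appendix B, KLT also propose *component-wise* Goldstein stationarity, in which the convex combination may depend on $\xi$. Like the ordinary notion, it implies a small gradient when the components are smooth. They reach it for the empirical loss in exponential time, using Lasry–Lions smoothing, and offer this as evidence that their bounds for the ordinary notion can be improved. This raises a question that, to our knowledge, has not been asked even without privacy:

> *Do the two notions have the same sample complexity? If not, how many samples does the relaxation save?*

### 1.1 Our contributions

For single-pass algorithms, we show that the relaxation saves a factor of $1/\beta$, up to logarithms. Table 1 collects the bounds.

1. **Single-pass algorithm (Theorem 3.1).** We find a component-wise stationary point of $F$ in polynomial time, with
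$$n=\widetilde O\left(\frac1{\alpha\beta^2}+\frac{\sqrt d}{\varepsilon\alpha\beta^2}\right).$$
Unlike (1), this has no $\beta^{-3}$ term, and the algorithm satisfies Rényi DP of every order. Without privacy, the error at a fixed radius decays as $\widetilde O(n^{-1/2})$ in every dimension. The best previous dimension-free rate was $n^{-1/3}$, inherited from the ordinary notion.

2. **Multi-pass algorithm (Theorem 4.1).** If the samples may use different radii that average to $\alpha$, then $\widetilde O(\sqrt d/\varepsilon\alpha^{1/2}\beta)$ samples suffice for the private empirical problem, again in polynomial time. For fixed $\alpha$, this is the cost of privately estimating a single gradient (Proposition 4.3).

3. **Lower bounds and separation (Theorem 5.1).** Single-pass algorithms need $\Omega(1/\alpha\beta^2)$ samples for the component-wise notion, and $\Omega(1/\alpha\beta^3)$ for the ordinary one. This holds even when each sample can be queried adaptively polynomially many times, a setting not covered by the oracle lower bounds above.

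| Result | Notion | Objective | Sample complexity |
|---|---|---|---|
| Cutkosky et al. (non-private) | ordinary | stochastic | $1/\alpha\beta^3$ |
| KLT, single-pass | ordinary | stochastic | $\sqrt d/\alpha\beta^3+d/\varepsilon\alpha\beta^2$ |
| **Theorem 3.1** | component-wise | stochastic | $1/\alpha\beta^2+\sqrt d/\varepsilon\alpha\beta^2$ |
| KLT, multi-pass | ordinary | empirical | $d^{3/4}/\varepsilon\alpha^{1/2}\beta^{3/2}$ |
| KLT, exponential time | component-wise | empirical | $d^{2/3}/\varepsilon\alpha^{1/3}\beta$ |
| **Theorem 4.1** | component-wise, mean radius | empirical | $\sqrt d/\varepsilon\alpha^{1/2}\beta$ |

*Table 1: Upper bounds, omitting logarithms, the Lipschitz constant and the initialization.*

### 1.2 Our techniques

Variance reduction works when the gradients of individual samples change slowly along the optimization path. Smoothing does not make them slow enough: even with dimension-free smoothness $1/\alpha$, the rate of Fang et al. (2018) is $1/\alpha\beta^3$.

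Instead of bounding these changes in advance, we charge them to the decrease of the objective. Each sample maintains a *follower*, a local minimizer of its loss plus quadratic penalties that tie it to the current iterate. The penalties also pull its offset toward earlier offsets, one for each dyadic time scale. Whenever such an anchor is refreshed, the penalized loss drops by roughly the squared change of the offset. As a result, the squared changes in the reported subgradients sum to $\widetilde O(1/\alpha)$ over the whole path, *independently of $\beta$*. A change with second moment $S$ can be estimated to accuracy $\beta$ from $S/\beta^2$ samples, which explains the rate. Different samples have different followers, and this is where the relaxation is used.

Several ingredients are borrowed. Per-sample copies with a quadratic penalty are common in federated learning (e.g., Dinh et al., 2020). Dyadic estimators come from the tree mechanism (Dwork et al., 2010) and tree-based variance reduction (Asi et al., 2021; Arora et al., 2023). Our lower bounds use rotated chains (Carmon et al., 2020), randomly revealed links (Arjevani et al., 2023), and blocks of coordinates similar to those of Kornowski (2026). The main new ingredient is the multiscale anchoring and the resulting inequality, Proposition 2.5(ii).

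## 2 Preliminaries

**Notation.** Norms are Euclidean, and $\mathbb B(x,r)$ is the closed ball. We write $[t]_a^b$ for the projection of $t$ onto $[a,b]$, $(t)_+$ for $\max\{t,0\}$, and $\mathrm{clip}_c$ for the projection onto $\mathbb B(0,c)$. The derivative in direction $u$ is $D_u$. The notation $\widetilde O$ hides logarithmic factors.

**Nonsmooth optimization.** Let $\partial f$ be the Clarke subdifferential, let $\partial_\alpha f(x):=\mathrm{conv}\bigcup_{y\in\mathbb B(x,\alpha)}\partial f(y)$, and let $\bar\partial_\alpha f(x)$ be the element of $\partial_\alpha f(x)$ of least norm. Ordinary $(\alpha,\beta)$-stationarity means $\|\bar\partial_\alpha F(x)\|\le\beta$.

**Definition 2.1** (after KLT, Appendix B). A point $x$ is *$(\alpha,\beta)$-component-wise stationary* if $\Gamma_\alpha(x)\le\beta$, where
$$\Gamma_\alpha(x):=\inf\big\{\|\mathbb E g\|:\ g\in\partial_\alpha f(x;\xi)\text{ almost surely}\big\}.$$
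The infimum is over random vectors $g$ jointly distributed with $\xi\sim\mathcal P$.

Since $\partial F(y)\subseteq\mathbb E\,\partial f(y;\xi)$ (Clarke, 1990, Theorem 2.7.2), we have $\Gamma_\alpha(x)\le\|\bar\partial_\alpha F(x)\|$.

**Assumption 2.2.** The loss is jointly measurable, and each $f(\cdot\,;\xi)$ is $L$-Lipschitz. An oracle returns its value, and its gradient wherever that exists.

**Fact 2.3** (Davis et al., 2022, Algorithm 1 and Corollary 2.5). *Let $q$ be $L'$-Lipschitz on a neighborhood of $\mathbb B(y,r)$, and let $\gamma\le L'$. There is a randomized routine, making $O(L'^2/\gamma^2)$ oracle calls in expectation, that returns a convex combination $g$ of gradients of $q$ in $\mathbb B(y,r)$ such that either $\|g\|\le\gamma$ or $q(y-rg/\|g\|)<q(y)-r\gamma/4$.*

**Differential privacy.** Datasets are neighbors if they differ in one entry. An algorithm is $\rho$-zCDP if, for every $\lambda>1$, the order-$\lambda$ Rényi divergence between its outputs on neighbors is at most $\lambda\rho$ (Bun and Steinke, 2016). For $\varepsilon\le\log(1/\delta)$, taking $\rho=\varepsilon^2/(16\log(1/\delta))$ gives $(\varepsilon,\delta)$-DP. We allow $\rho=\infty$, meaning no privacy.

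**Fact 2.4** (Feldman and Zrnic, 2021, Theorem 3.1, for Gaussian noise). *Suppose an algorithm sequentially releases $\mu_t(\mathcal D)+\mathcal N(0,\sigma^2I)$, where $\mu_t$ may depend on earlier releases and on data-independent coins. Suppose that for all neighbors, evaluated on the same releases and coins, $\sum_t\|\mu_t(\mathcal D)-\mu_t(\mathcal D')\|^2\le2\rho\sigma^2$ almost surely. Then the algorithm is $\rho$-zCDP.*

**Dyadic tree.** Let $T=2^k-1$. For $t\ge1$, let $m_t$ be the largest power of two dividing $t$. For $0\le j<k$, let $a_j(t)$ be the largest multiple of $2^j$ strictly below $t$. For a sequence $w=(w_s)$ with $w_0=0$, put
$$A_t(w):=\frac1k\sum_{j=0}^{k-1}w_{a_j(t)}.$$
Let $\mathrm{NODE}(t)$ consist of the positive integers obtained from $t$ by erasing its lowest nonzero bit zero or more times. For $0\le t\le T$, we have $|\mathrm{NODE}(t)|\le k$ and
$$w_t=\sum_{u\in\mathrm{NODE}(t)}(w_u-w_{u-m_u}).$$
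Each $u\in[T]$ lies in exactly $m_u$ of these sets. Moreover, $\mathrm{NODE}(a_j(t))\subseteq\mathrm{NODE}(t-1)$ and $\sum_{u\in[T]}m_u=k2^{k-1}\le kT$.

### 2.1 Base algorithm: anchored followers

Fix $\gamma\le L/2$. A follower observes a path $x_1,x_2,\dots$ online and has a parameter $\tau>0$. A *phase* is a maximal run of steps during which $\tau$ is constant. We change $\tau$ only in Section 4.

> **Algorithm 1: Follower of a loss $f$.** Set $w_0=0$. At step $t$:
>
> 1. Define
> $$E_t(x,y):=f(y)+\frac{\|x-y\|^2}{2\tau}+\frac1{2\tau k}\sum_{j=0}^{k-1}\|x-y-\tau w_{a_j(t)}\|^2.$$
> 2. Start at $y=x_t$ if $t$ begins a phase, and at $y=y_{t-1}$ otherwise.
> 3. Apply Fact 2.3 to $E_t(x_t,\cdot)$ with $r=\tau\gamma/2$. Keep taking the descent steps it provides until it returns $\|g\|\le\gamma$. Call the final point $y_t$.
> 4. Set $w_t=(x_t-y_t)/\tau$, $\ \Delta_t=w_t-w_{t-m_t}$, and $h_t=2w_t-A_t(w)$.

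**Proposition 2.5** (Followers). *Let $f$ be $L$-Lipschitz, let $x_1,\dots,x_{T+1}$ be any path, and write $v_t=x_{t+1}-x_t$.*

*(i) Almost surely, $\|w_t\|,\|h_t\|\le2L$, and $\|h_t-g_t\|\le2\gamma$ for some $g_t\in\partial_{3\tau L}f(x_t)$.*

*(ii) Almost surely, every phase $\{t_1,\dots,t_2\}\subseteq[T]$ satisfies*
$$\sum_{t=t_1}^{t_2}\Big(\frac\tau{4k}\|\Delta_t\|^2-\langle h_t,v_t\rangle\Big)\le f(x_{t_1})-f(x_{t_2+1})+\frac52\tau L^2+\frac2\tau\sum_{t=t_1}^{t_2}\|v_t\|^2.$$

*(iii) If the steps of the path have length at most $\tau\gamma$, each follower step makes $O(L^4/\gamma^4)$ oracle calls in expectation.*

Both of our algorithms use the following outer loop, and differ in how they implement its first line.

> **Algorithm 2: Outer loop.** Given $x_0,\Phi,\tau,\gamma$, let $T=2^k-1$ be minimal with $T\ge2\Phi/\tau\gamma^2$. Set $D=\tau\gamma$, $x_1=x_0$ and $\hat w_0=0$. For $t=1,\dots,T$:
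>
> 1. Obtain an estimate $\hat\Delta_t$ of the mean of $\Delta_t$ over the samples.
> 2. Set $\hat w_t=\hat w_{t-m_t}+\hat\Delta_t$ and $\hat h_t=2\hat w_t-A_t(\hat w)$.
> 3. Set $x_{t+1}=x_t-D\hat h_t/\|\hat h_t\|$, with $0/0=0$.
>
> Output $x^{\rm out}=x_t$ for a uniformly random $t\in[T]$.

By Cauchy–Schwarz and the triangle inequality, every vector $h$ satisfies
$$-\langle h,v_t\rangle\ge D\|h\|-2D\|\hat h_t-h\|.\tag{2}$$

## 3 Single-pass algorithm

Here each increment is estimated from fresh samples. A fresh sample replays the path so far, reports one increment, and is discarded.

> **Algorithm 3: Single-pass implementation of Line 1 of Algorithm 2.** Take $bm_t$ unused samples. For each, run Algorithm 1 along $x_1,\dots,x_t$ with independent coins, obtaining $\Delta_t^{(i)}$. Return
> $$\hat\Delta_t=\frac1{bm_t}\sum_i\mathrm{clip}_{Cm_t}\big(\Delta_t^{(i)}\big)+\mathcal N(0,\sigma^2I).$$

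**Theorem 3.1** (Single-pass algorithm). *Let Assumption 2.2 hold, and let $F(x_0)-\inf F\le\Phi$, $\alpha\le\Phi/L$ and $\beta\le L$. Set*
$$\gamma=\frac\beta6,\quad\tau=\frac\alpha{3L},\quad C=48k\gamma,\quad b=\Big\lceil408k^2\big(1+\sqrt{d/\rho}\big)\Big\rceil,\quad\sigma=\frac Cb\sqrt{2/\rho}.$$
*Then Algorithm 2, run with Algorithm 3, is $\rho$-zCDP and satisfies $\mathbb E\,\Gamma_\alpha(x^{\rm out})\le\beta$. It uses*
$$n=O\left(\frac{\Phi L}{\alpha\beta^2}\Big(1+\sqrt{\frac d\rho}\Big)\log^3\frac{2\Phi L}{\alpha\beta^2}\right)$$
*samples, and $O(nTL^4/\beta^4)$ oracle calls in expectation.*

**Remark 3.2.** If the components are $H$-smooth, then $\|\nabla F(x)\|\le\Gamma_\alpha(x)+H\alpha$. With $\alpha=\beta/H$ and $\rho=\infty$, the theorem recovers the sample bound $\widetilde O(\Phi LH/\beta^3)$ of Fang et al. (2018). The same substitution in the rate for ordinary Goldstein stationarity gives only the $\beta^{-4}$ rate of SGD.

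We now state the two properties of Algorithm 3 that we need. Deferred proofs are in Section 6.

**Lemma 3.3** (Privacy). *With the parameters of Theorem 3.1, the sequence $(\hat\Delta_t)_{t\in[T]}$ is $\rho$-zCDP.*

For the analysis, run one additional follower along the path, with a sample $\xi\sim\mathcal P$ and coins independent of the algorithm. Let $\bar w_t,\bar\Delta_t,\bar h_t,S_t$ be the expectations of its $w_t,\Delta_t,h_t,\|\Delta_t\|^2$ over this sample and these coins. Since followers work online, these are functions of $x_1,\dots,x_t$.

**Lemma 3.4** (Estimation error). *Algorithm 3 satisfies*
$$\sum_{t=1}^T\mathbb E\|\hat h_t-\bar h_t\|\le\frac6C\sum_{t=1}^T\mathbb ES_t+3kT\Big(\frac C{4b}+\sigma\sqrt d\Big).$$

*Proof of Theorem 3.1.* Privacy follows from Lemma 3.3 by post-processing. The algorithm uses $b\sum_tm_t\le bkT$ samples, where $T=\Theta(\Phi L/\alpha\beta^2)$. The bound on oracle calls follows from Proposition 2.5(iii).

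For utility, apply Proposition 2.5(ii) to the additional follower and take expectations. Its sample is independent of the path, so the function values contribute $F(x_0)-\mathbb EF(x_{T+1})\le\Phi$. Also $\frac52\tau L^2\le\Phi$. Write $S=\sum_t\mathbb ES_t$. Using (2) with $h=\bar h_t$, and then Lemma 3.4,
$$\frac\tau{4k}S+D\sum_t\mathbb E\|\bar h_t\|\le2\Phi+\frac{2TD^2}\tau+\frac{12D}CS+6kTD\Big(\frac C{4b}+\sigma\sqrt d\Big).$$
Since $12D/C=\tau/4k$, the terms containing $S$ cancel. Dividing by $DT$ gives
$$\frac1T\sum_t\mathbb E\|\bar h_t\|\le\gamma+2\gamma+\frac{\big(72+288\sqrt{2d/\rho}\big)k^2\gamma}b\le4\gamma.$$
By Proposition 2.5(i) and $3\tau L=\alpha$, we have $\Gamma_\alpha(x_t)\le\|\bar h_t\|+2\gamma$. Hence $\mathbb E\,\Gamma_\alpha(x^{\rm out})\le6\gamma=\beta$. ∎

## 4 Multi-pass algorithm

If every sample reports every increment, its privacy loss is governed by its own sum $\sum_t\|\Delta_t\|^2$. The decrease of the objective controls only the average of these sums. We equalize them by giving larger radii to the samples whose reports change most. For $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_n)$, define
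$$\widehat\Gamma_{\boldsymbol\alpha}(x):=\mathrm{dist}\Big(0,\ \frac1n\sum_{i=1}^n\partial_{\alpha_i}f(x;\xi_i)\Big).$$
Bounding only the mean radius is a further relaxation of Definition 2.1. It is similar in spirit to the way Zhang and Cutkosky (2024) relax the ordinary notion.

> **Algorithm 4: Multi-pass implementation of Line 1 of Algorithm 2.** Keep one follower for each sample, initially with parameter $\tau$. Once a follower's sum of $\|\Delta_t\|^2$ over its current phase is at least $V$, it doubles its parameter before the next step. The step length $D$ does not change. Return
> $$\hat\Delta_t=\frac1n\sum_{i=1}^n\Delta_t^{(i)}+\mathcal N(0,\sigma^2I).$$

**Theorem 4.1** (Multi-pass ERM). *Let Assumption 2.2 hold, and let $\alpha\le\Phi/L$ and $\beta\le L$. Set $\gamma=\beta/17$, $\tau=\alpha/9L$, $V=40kT\gamma^2$ and $\sigma^2=4kV/n^2\rho$. Then Algorithm 2, run with Algorithm 4, is $\rho$-zCDP and makes $O(nTL^4/\beta^4)$ oracle calls in expectation. Suppose that $\widehat F^{\mathcal D}(x_0)-\inf\widehat F^{\mathcal D}\le\Phi$ and*
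$$n\ge38\sqrt{k^3Td/\rho}=\widetilde\Theta\left(\frac1\beta\sqrt{\frac{\Phi Ld}{\alpha\rho}}\right).$$
*Then there are random radii, which are not released, such that*
$$\mathbb E\,\frac1n\sum_i\alpha_i\le\alpha\qquad\text{and}\qquad\mathbb E\,\widehat\Gamma_{\boldsymbol\alpha}(x^{\rm out})\le\beta.\tag{3}$$

**Remark 4.2.** For $H$-smooth components, (3) implies $\mathbb E\|\nabla\widehat F^{\mathcal D}(x^{\rm out})\|\le\beta+H\alpha$. Taking $\alpha=\beta/H$ recovers the $(\sqrt d/n\varepsilon)^{2/3}$ rate of Arora et al. (2023), up to logarithms.

The sample bound is optimal up to logarithms and the factor $\sqrt{\Phi/\alpha L}$, which does not depend on $d$, $\beta$ or $\rho$.

**Proposition 4.3.** *Let $\rho\le1$, $\alpha\le\Phi/L$ and $\beta\le L/800$, and let $d$ exceed an absolute constant. Any $\rho$-zCDP algorithm that guarantees (3) for all $L$-Lipschitz losses and all datasets with initial gap at most $\Phi$ requires $n=\Omega\big(\frac L\beta\sqrt{d/\rho}\big)$.*

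## 5 Single-pass lower bounds

A *single-pass algorithm* is a randomized procedure that works in $n$ rounds. In round $t$ it queries $f(\cdot\,;\xi_t)$ adaptively, at arbitrary points. Its memory and computation are unrestricted, but it cannot query earlier samples again. The oracle may return any information determined by the loss on arbitrarily small neighborhoods of the query point. The algorithm of Theorem 3.1 is of this form.

**Theorem 5.1** (Lower bounds). *There is an absolute constant $c>0$ for which the following holds. Let $\alpha\le\Phi/L$, $\beta\le c\alpha L^2/\Phi$, $Q\in\mathbb N$ and $d\ge\mathrm{poly}(L/\beta)\log(2Q)$. Consider a single-pass algorithm that makes at most $Q$ oracle calls in expectation, on instances with $L$-Lipschitz components and $F(0)-\inf F\le\Phi$.*

*(a) If it guarantees $\mathbb E\,\Gamma_\alpha(x^{\rm out})\le\beta$ on all such instances, then $n\ge c\,\Phi L/\alpha\beta^2$.*

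*(b) If it guarantees $\mathbb E\|\bar\partial_\alpha F(x^{\rm out})\|\le\beta$ on all such instances, then $n\ge c\,\Phi L^2/\alpha\beta^3$.*

Part (a) matches Theorem 3.1 with $\rho=\infty$, whose number of oracle calls is independent of $d$. Part (b) matches Cutkosky et al. (2023). In this regime, the single-pass sample complexities of the two notions are therefore
$$\widetilde\Theta\Big(\frac{\Phi L}{\alpha\beta^2}\Big)\qquad\text{and}\qquad\Theta\Big(\frac{\Phi L^2}{\alpha\beta^3}\Big).$$

## 6 Proofs

### 6.1 Proofs from Section 2

*Proof of Proposition 2.5.* (i) Wherever $f$ is differentiable,
$$\nabla_yE_t(x_t,y)=\nabla f(y)-h_t+\frac2\tau(y-y_t).$$
The stopping rule therefore gives a convex combination $g_t$ of gradients of $f$ in $\mathbb B(y_t,r)$ with $\|g_t-h_t\|\le\gamma+2r/\tau=2\gamma$. In particular, $\|h_t\|\le2L$. Since $w_t=(h_t+A_t(w))/2$, induction gives $\|w_t\|\le2L$. Thus $\|x_t-y_t\|+r\le3\tau L$, and $g_t\in\partial_{3\tau L}f(x_t)$.

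(ii) All the functions $E_t$ below use the value of $\tau$ in the given phase. The function $E_t(\cdot,y_t)$ is quadratic, with gradient $h_t$ at $x_t$ and Hessian $2I/\tau$. Hence
$$E_t(x_{t+1},y_t)=E_t(x_t,y_t)+\langle h_t,v_t\rangle+\|v_t\|^2/\tau.\tag{4}$$
Next we refresh the anchors. We have $a_j(t+1)=t$ if $2^j\le m_t$, and $a_j(t+1)=a_j(t)$ otherwise. Since $x_{t+1}-y_t=v_t+\tau w_t$,
$$\begin{aligned}E_{t+1}(x_{t+1},y_t)-E_t(x_{t+1},y_t)&=\frac1{2\tau k}\sum_{j:\,2^j\le m_t}\Big(\|v_t\|^2-\|v_t+\tau(w_t-w_{a_j(t)})\|^2\Big)\\&\le\frac{\|v_t\|^2}\tau-\frac\tau{4k}\|\Delta_t\|^2.\end{aligned}\tag{5}$$
Here we used $\|v+u\|^2\ge\frac12\|u\|^2-\|v\|^2$, and kept only the negative term with $2^j=m_t$, for which $a_j(t)=t-m_t$.

For $t<t_2$, the local search gives $E_{t+1}(x_{t+1},y_{t+1})\le E_{t+1}(x_{t+1},y_t)$. So (4) and (5) telescope over the phase. At its start, part (i) gives
$$E_{t_1}(x_{t_1},y_{t_1})\le E_{t_1}(x_{t_1},x_{t_1})\le f(x_{t_1})+2\tau L^2.$$
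At its end, we use
$$E_{t_2+1}(x,y)\ge f(x)-L\|x-y\|+\frac{\|x-y\|^2}{2\tau}\ge f(x)-\frac{\tau L^2}2$$
with $x=x_{t_2+1}$. Rearranging proves (ii).

(iii) Let $z=x_t-\tau A_t(w)/2$. Up to an additive constant, $E_t(x_t,y)$ equals $f(y)-f(z)+\|y-z\|^2/\tau$. The search starts within $4\tau L$ of $z$, where this expression is at most $20\tau L^2$. The expression is always at least $-\tau L^2/4$, so there are $O(L^2/\gamma^2)$ descent steps. The iterates stay in the initial sublevel set, which lies in $\mathbb B(z,5\tau L)$. The objective is $13L$-Lipschitz on $\mathbb B(z,6\tau L)$, so each use of Fact 2.3 costs $O(L^2/\gamma^2)$ calls in expectation. ∎

### 6.2 Proofs from Section 3

*Proof of Lemma 3.3.* Fix the releases and the coins. Replacing a sample changes one clipped average, by at most $2Cm_t/(bm_t)=2C/b$. Since $(2C/b)^2=2\rho\sigma^2$, Fact 2.4 applies. ∎

*Proof of Lemma 3.4.* Put $e_u=\hat\Delta_u-\bar\Delta_u$. Given the history before step $u$, the vectors $\Delta_u^{(i)}$ are independent, with mean $\bar\Delta_u$ and second moment $S_u$. Clipping does not increase norms, and $\|z-\mathrm{clip}_c(z)\|\le\|z\|^2/c$. Bounding the clipping bias, the sampling error and the Gaussian noise separately, we get
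$$\mathbb E\big[\|e_u\|\mid\text{history}\big]\le\frac{S_u}{Cm_u}+\sqrt{\frac{S_u}{bm_u}}+\sigma\sqrt d\le\frac{2S_u}{Cm_u}+\frac C{4b}+\sigma\sqrt d,\tag{6}$$
where the last step is the AM–GM inequality.

By linearity, $\bar h_t=2\bar w_t-A_t(\bar w)$ and $\hat w_t-\bar w_t=\sum_{u\in\mathrm{NODE}(t)}e_u$. Therefore
$$\|\hat h_t-\bar h_t\|\le2\sum_{u\in\mathrm{NODE}(t)}\|e_u\|+\sum_{u\in\mathrm{NODE}(t-1)}\|e_u\|.$$
Summing over $t$ gives at most $3\sum_um_u\|e_u\|$. The lemma follows from (6) and $\sum_um_u\le kT$. ∎

### 6.3 Proofs from Section 4

*Proof of Theorem 4.1.* The bound on oracle calls follows from Proposition 2.5(iii). Note that $T\gamma^2\ge2\Phi/\tau\ge L^2$.

Consider one follower, and let $\tau^*$ be its parameter at step $T$. Its earlier phases have parameters $\tau,2\tau,\dots,\tau^*/2$, which sum to $\tau^*-\tau$, and each has $\sum\|\Delta_t\|^2\ge V$. Summing Proposition 2.5(ii) over all phases,
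$$\frac V{4k}(\tau^*-\tau)-\sum_t\langle h_t,v_t\rangle\le f(x_0)-f(x_{T+1})+5L^2\tau^*+2T\gamma^2\tau.$$
Since $V/4k=10T\gamma^2$, this implies
$$5T\gamma^2\tau^*-\sum_t\langle h_t,v_t\rangle\le f(x_0)-f(x_{T+1})+12T\gamma^2\tau.\tag{7}$$

*Privacy.* Inequality (7) holds for every $L$-Lipschitz loss and every path with steps of length at most $\tau\gamma$. Using $\|h_t\|\le2L$ and $f(x_0)-f(x_{T+1})\le LT\tau\gamma$, it gives
$$\tau^*/\tau\le(3L/\gamma+12)/5\le L/\gamma\le2^{k/2}.$$
Hence there are at most $1+k/2\le k$ phases. Each contributes at most $V+16L^2\le2V$ to $\sum_t\|\Delta_t\|^2$, so this sum is at most $2kV$. Replacing a sample thus changes the averages in Algorithm 4 by vectors whose squared norms sum to at most $8kV/n^2=2\rho\sigma^2$. Fact 2.4 applies.

*Utility.* Now let $\bar h_t=\frac1n\sum_ih_t^{(i)}$. The error in each $\hat w_s$ is a sum of at most $k$ independent Gaussian vectors. So $\mathbb E\|\hat h_t-\bar h_t\|\le3\sigma\sqrt{kd}\le\gamma$, by the condition on $n$. Averaging (7) over the samples and using (2),
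$$5T\gamma^2\,\mathbb E\frac1n\sum_i\tau_i^*+\tau\gamma\sum_t\mathbb E\|\bar h_t\|\le\Phi+14T\gamma^2\tau\le15T\gamma^2\tau.$$
Both terms on the left are nonnegative. With $\alpha_i=3L\tau_i^*$, the first gives $\mathbb E\frac1n\sum_i\alpha_i\le9L\tau=\alpha$. The second, together with Proposition 2.5(i), gives $\mathbb E\,\widehat\Gamma_{\boldsymbol\alpha}(x^{\rm out})\le15\gamma+2\gamma=\beta$. ∎

*Proof of Proposition 4.3.* As in Arora et al. (2023), we reduce from mean estimation. Let $\psi$ be the Huber function with $\nabla\psi(x)=\mathrm{clip}_{L/2}(\beta x/\alpha)$. Take $f(x;\xi)=\psi(x)-\langle\xi,x\rangle$ for $\|\xi\|\le L/2$, and $x_0=0$.

Let $n_0=\lceil80n\beta/L\rceil$. For a unit vector $u$, let $\mathcal D_u$ consist of $n_0$ copies of $(40\beta n/n_0)u$, followed by zeros. Its mean is $40\beta u$, and its initial gap is $800\alpha\beta\le\Phi$. The losses are $(\beta/\alpha)$-smooth, so (3) gives
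$$\mathbb E\|\nabla\psi(x^{\rm out})-40\beta u\|\le2\beta.$$
By Markov's inequality, the output determines $u$ to within $1/4$ with probability at least $4/5$.

Let $u$ range over $2^{\Omega(d)}$ unit vectors with pairwise distances greater than $1/2$. By group privacy for zCDP (Bun and Steinke, 2016), the output distributions have pairwise KL divergence at most $\rho n_0^2$. Fano's inequality gives $\rho n_0^2=\Omega(d)$. For large $d$ this forces $n_0\ge2$, in which case $n_0\le160n\beta/L$, and the claim follows. ∎

### 6.4 Proofs from Section 5

One construction proves both parts. Fix integers $K,N\ge1$ and $p\in(0,1]$, and view $y\in\mathbb R^{K\times N}$ as $K$ blocks of $N$ coordinates. Define
$$c_{ij}=\big[\sqrt N y_{ij}\big]_{-2}^{20},\qquad s_i=\frac1N\sum_jc_{ij},\qquad q_i=\frac1N\sum_j\big(-1-\sqrt Ny_{ij}\big)_+,$$
$$\theta_i=\big[\min\{3-s_i,\ s_1-4,\dots,s_{i-1}-4\}\big]_0^1.$$
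A sample $\xi=(J,z)$ consists of a uniform $J\in[N]$ and independent Bernoulli$(p)$ variables $z_1,z_2,\dots$. Let
$$\phi(y;\xi)=9\sum_{i=1}^K\big(q_i-[s_i]_1^7\big)-\sum_{i=1}^K\frac{z_i}p\,\theta_i\,c_{iJ}.\tag{8}$$
In the mean $\bar\phi=\mathbb E\phi$, the second sum becomes $\sum_i\theta_is_i$.

The functions $s_i,q_i,\theta_i$ are 1-Lipschitz. If $\theta_i(y)>0$ and $\theta_l(y')>0$ with $i<l$, then $s_i(y)<3$ and $s_i(y')>4$. Hence at most one $\theta_i$ is not identically zero on any ball of radius $1/3$. It follows that $\phi(\cdot\,;\xi)$, with or without the terms $q_i$, is $\ell$-Lipschitz for
$$\ell:=18\sqrt K+21\sqrt N/p.$$
Since $|s_i|\le3$ wherever $\theta_i>0$, each product $\theta_is_i$ is 4-Lipschitz. Finally, $\bar\phi(0)=-9K$ and $\bar\phi\ge-63K-3$, so the initial gap is at most $57K$.

**Lemma 6.1.** *If $s_K(y)<6$, there is a unit vector $u$ such that $D_u\bar\phi\le-1/2$ almost everywhere on $\mathbb B(y,1/3)$. If $N=1$, then moreover $D_u\phi(\cdot\,;\xi)\le\kappa(\xi)$ almost everywhere on this ball, for some $\kappa$ with $\mathbb E\kappa\le-1/2$.*

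*Proof.* Let $i$ be the first index with $s_i(y)<6$. Let $u$ equal $1/\sqrt N$ on block $i$ and zero elsewhere. At a point $y'$ of the ball, let $\pi_-$ be the fraction of indices $j$ with $\sqrt Ny'_{ij}<-1$, and let $\pi_0$ be the fraction with $\sqrt Ny'_{ij}\in(-2,20)$. Almost everywhere, $D_uq_i=-\pi_-$ and $D_us_i=\pi_0$. Since $s_i<7$ on the ball, fewer than half of the $c_{ij}$ equal 20. Thus $\pi_-+\pi_0\ge1/2$.

Suppose first that $s_i(y)\ge3/2$. Then $1<s_i<7$ on the ball, so the first term of (8) has derivative $-9(\pi_-+\pi_0)\le-9/2$. The second term adds at most 4 to $D_u\bar\phi$. If $N=1$, it adds at most $4z_l/p$ to $D_u\phi$, for a single index $l$ that depends only on the ball. Both claims follow.

Suppose now that $s_i(y)<3/2$. On the ball, $s_i<2$ and $s_l>5$ for all $l<i$, so $\theta_i\equiv1$. Hence $D_u\bar\phi\le-9\pi_--\pi_0\le-1/2$. If $N=1$, then $D_u\phi\le-9\pi_--z_i\pi_0/p$. When $y_{i1}\ge-3/2$ we have $\pi_0\equiv1$ on the ball, and take $\kappa=-z_i/p$. Otherwise $\pi_-\equiv1$, and we take $\kappa=-9$. ∎

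Let $U\in\mathbb R^{d\times KN}$ have orthonormal columns. Put $R=200\ell\sqrt K$ and $Y(x)=U^\top\mathrm{clip}_{2R}(x)$, and define
$$f(x;\xi)=\phi(Y(x);\xi)+3\ell\,(\|x\|-R)_+.\tag{9}$$
This loss is $4\ell$-Lipschitz, and its mean $F$ has initial gap at most $57K$.

**Lemma 6.2.** *If $s_K(Y(x))<6$, then $\|\bar\partial_{1/4}F(x)\|\ge1/12$. If $N=1$, then also $\Gamma_{1/4}(x)\ge1/12$.*

*Proof.* We find a vector $v$ with $\|v\|\le3$ for which the conclusions of Lemma 6.1 hold for $F$ and $f$ on $\mathbb B(x,1/3)$, with $-1/4$ in place of $-1/2$. This suffices, because an almost-everywhere bound on $D_v$ holds for every Clarke subgradient in the interior of the ball (Clarke, 1990, Theorem 2.5.1), and passes to convex combinations and expectations.

Let $u$ be given by Lemma 6.1 at $Y(x)$. If $\|x\|\le R-1$, take $v=Uu$. Otherwise put $\hat x=x/\|x\|$, and note that $\langle x'/\|x'\|,\hat x\rangle\ge2/3$ for all $x'$ in the ball. If $\|x\|\ge R+1$, take $v=-\hat x$, so that $D_vf\le\ell-2\ell\le-1$.

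In the remaining case, take $v=Uu-2\hat x$. Here $Y(x')=U^\top x'$ on the ball, and the last term of (9) is nonincreasing along $v$. We claim that, almost everywhere,
$$\langle\nabla\phi(y';\xi),y'\rangle\ge-20\ell\sqrt K.$$
Indeed, the terms $q_i$ contribute nonnegatively. The rest of $\phi$ is $\ell$-Lipschitz, and its partial derivatives vanish except in coordinates with $|y'_{ij}|\le20/\sqrt N$.

Taking $y'=U^\top x'$, the claim gives $\langle\nabla\phi(y';\xi),U^\top x\rangle\ge-21\ell\sqrt K$. Therefore
$$D_vf(x';\xi)\le D_u\phi(y';\xi)+\frac{42\ell\sqrt K}{R-1}\le D_u\phi(y';\xi)+\frac14.$$
Averaging over $\xi$ gives the same inequality for $F$ and $\bar\phi$. ∎

*Proof of Theorem 5.1.* For $I\subseteq[K]\times[N]$, call $y$ *$I$-quiet* if $\sqrt N|y_{ij}|<1/4$ for all $(i,j)\notin I$. Call $I$ *admissible* for $\xi=(J,z)$ if, for some $i\le K$:

- $I$ consists of all blocks before $i$ and at most $N/40$ coordinates of block $i$;
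- either $z_i=0$ or $(i,J)\in I$.

For admissible $I$, every $I$-quiet point has $s_l<20/40+1/4<1$ for all $l\ge i$. At such points $[s_l]_1^7=1$ for $l\ge i$, $\theta_l=0$ for $l>i$, and $\theta_i$ depends only on earlier blocks. Coordinates outside $I$ also contribute nothing to the $q_l$. Thus, on the open set of $I$-quiet points, $s_K<1$ and $\phi(\cdot\,;\xi)$ does not depend on the coordinates outside $I$.

We next define increasing sets $I_1\subseteq\dots\subseteq I_n$ that depend only on the samples $\xi_t=(J_t,z_t)$.

For (a), take $N=1$ and $p\le1/2$, and suppose $n\le K/8p$. Set $i_0=1$ and $i_t=\min\{i\ge i_{t-1}:z_{t,i}=0\}$, and let $I_t$ consist of the blocks before $i_t$. Then $\mathbb E[i_n-1]=np/(1-p)\le K/4$. So with probability at least $3/4$ we have $i_n\le K$, and every $I_t$ is admissible for $\xi_t$.

For (b), take $p=1$ and $N=40M$ for an integer $M$, and suppose $n\le KM$. Set $i_t=\lceil t/M\rceil$. Let $I_t$ consist of the blocks before $i_t$, together with the coordinates $(i_t,J_s)$ for all $s\le t$ with $i_s=i_t$. Every $I_t$ is admissible for $\xi_t$.

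Now draw $U$ uniformly at random. Consider a simulated run, stopped if it attempts more than $4Q$ queries, in which the oracle in round $t$ uses $U$ with its columns outside $I_t$ replaced by zero. A query $x$ in round $t$ is then determined by the coins, the samples and the columns in $I_t$. The same holds for the output, with $t=n$. Conditionally on these, each other column is uniform on the unit sphere of a subspace of dimension at least $d-KN$. Since $\|\mathrm{clip}_{2R}(x)\|\le2R$, concentration on the sphere shows that $Y(x)$ is $I_t$-quiet for all these points, except with probability
$$2(4Q+1)KN\exp\Big(-\frac{d-KN}{128NR^2}\Big).$$
This is at most $1/4$ once $d\ge KN+128NR^2\log(8(4Q+1)KN)$.

The real run exceeds $4Q$ queries with probability at most $1/4$. Outside the three failure events, induction on the queries shows that the two runs coincide, so $s_K(Y(x^{\rm out}))<1$. This happens with probability at least $1/4$. By Lemma 6.2 and averaging, there is a fixed $U$ for which the relevant stationarity measure at radius $1/4$ has expectation at least $1/48$.

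It remains to rescale. For the loss $200\alpha\beta\,f(x/4\alpha;\xi)$, the measure at radius $\alpha$ has expectation at least $50\beta/48>\beta$. The Lipschitz constant is at most $200\beta\ell$, and the initial gap is at most $11400\alpha\beta K$. Take $K=\lfloor\Phi/(11400\alpha\beta)\rfloor$. For small $c$, our assumptions give $K\ge1$ and $3600\beta\sqrt K\le L/2$. Choose $p$ in (a), or $M$ in (b), so that $\sqrt N/p$ is a sufficiently small constant multiple of $L/\beta$. The loss is then $L$-Lipschitz, and the condition on $d$ has the stated form. We have ruled out all
$$n\le\frac K{8p}=\Theta\Big(\frac{\Phi L}{\alpha\beta^2}\Big)\ \text{ in (a)},\qquad n\le KM=\Theta\Big(\frac{\Phi L^2}{\alpha\beta^3}\Big)\ \text{ in (b)}.\qquad∎$$

## 7 Discussion

Component-wise stationarity admits variance reduction with no smoothness assumption, and exploiting it does not require exponential time. In the single-pass model it is strictly cheaper than ordinary Goldstein stationarity, so sample bounds for the relaxed notion do not in general carry over to the ordinary one.

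Several questions remain. Theorem 5.1 does not cover algorithms that revisit samples, and we have not shown that the privacy term in Theorem 3.1 is tight. Theorem 4.1 controls only the mean radius, and we do not know whether its rate is attainable with a common radius. Finally, our algorithms make many more oracle calls than they use samples. Some gap is necessary, since for a deterministic loss the two notions coincide and the query lower bound of Kornowski (2026) applies. It would be interesting to achieve $\widetilde O(1/\alpha\beta^2)$ samples and $\widetilde O(1/\alpha\beta^3)$ oracle calls simultaneously.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.
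- H. Asi, V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML*, 2021.
- M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- F. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, 1990.
- A. Cutkosky, H. Mehta and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. *NeurIPS*, 2022. arXiv:2112.06969.
- C. T. Dinh, N. Tran and T. D. Nguyen. Personalized federated learning with Moreau envelopes. *NeurIPS*, 2020.
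- C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
- C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021. arXiv:2008.11193.
- A. Goldstein. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 1977.
- G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
- G. Kornowski, D. Liu and K. Talwar. Improved sample complexity for private nonsmooth nonconvex optimization. arXiv:2410.05880, 2024.
- G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *JMLR*, 2022.
- J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.
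- Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024.
- Q. Zhang, H. Tran and A. Cutkosky. Private zeroth-order nonsmooth nonconvex optimization. *ICLR*, 2024.
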